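\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Jac}{Jac}

\title[Robust turnpikes and Diophantine trims]{Compact Nondegenerate Turnpike Manifolds Are Lipschitz Robust Exactly When They Are Diophantine Trims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Symmetries of an optimal control problem produce turnpikes made of trims. We prove a converse, and we describe what happens when a symmetry is only approximate. We consider smooth problems with compact constraints, free final state and Filippov's convexity condition. The cost vanishes on a compact connected invariant manifold and grows quadratically away from it, and the linearization along the manifold is controllable. No symmetry is assumed. We show that solutions starting near the manifold approach it up to $O(\eps)$ under every smooth perturbation of size $\eps$, uniformly in the horizon, if and only if the flow on it is smoothly conjugate to a Diophantine linear flow on a torus. For all other manifolds of trims of a compact group, the best estimate valid for all perturbations has exponent $1/2$. If the averaged perturbation has a nondegenerate minimum on the closure of a single trim, the solutions move toward it on the time scale $\eps^{-1/2}$. The Kepler problem and the rigid body illustrate the two cases.
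\end{abstract}

\maketitle

\section{Introduction}

An optimal control problem has the turnpike property if its solutions over long horizons spend most of the time near a distinguished set. In the classical case this set is a steady state, and the approach to it is exponential \cite{TZ15,TZ25}. Periodic turnpikes \cite{Sam}, linear turnpikes \cite{Tre} and manifold turnpikes \cite{FFOSW} describe optimal regimes that are not at rest. Fla{\ss}kamp, Maslovskaya, Ober-Bl\"obaum and Wembe \cite{FMOW} traced such regimes to symmetry. If the problem is invariant under a Lie group and the reduced problem is hyperbolic then, under compactness assumptions, the solutions approach exponentially a \emph{trim}, that is, an orbit of a one-parameter subgroup. Boundary conditions for symmetric problems are the subject of \cite{MOW}.

Two questions remain. Physical symmetries are never exact, so one needs to know whether a trim turnpike survives a small error in the model. Also, any flow on a compact manifold is the turnpike of some problem (Section~\ref{sec:any}), so one would like to know what distinguishes trims. We show that the two questions have a common answer. Consider
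\begin{equation}\label{ocp}\tag{OCP$_\eps$}
\begin{aligned}
\min_u\quad&\int_0^T f^0_\eps(x(t),u(t))\,dt,\\
\text{s.t.}\quad&\dot x=f_\eps(x,u),\quad x(0)=x_0,\quad (x(t),u(t))\in K\times U,
\end{aligned}
\end{equation}
with smooth data, compact sets $K,U$ and free final state. For $\eps=0$ we assume that there is a \emph{nondegenerate turnpike manifold} $N$. This means that the cost vanishes along a flow on a compact connected manifold $N$ and grows quadratically away from it, and that the linearization along $N$ is controllable. Filippov's convexity condition is assumed wherever existence of solutions is needed.

A scalar example shows what to expect. Let $\dot\theta=\omega+u$ on the circle, with cost $\frac12u^2+\eps V(\theta)$. Along a solution, $\omega u+\frac12u^2-\eps V(\theta)$ is constant and $u(T)=0$. If $\omega\ne0$, then $u=O(\eps)$ for all horizons. If $\omega=0$, then $u$ is in general of order $\sqrt{|\eps|}$. The size of the response thus depends on the motion along the turnpike.

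Our first contribution concerns manifolds $N$ of trims of a compact group. Under any smooth perturbation, the solutions starting near $N$ approach it exponentially up to an error $O(\sqrt{|\eps|})$, uniformly in $T$. The error is $O(\eps)$ if the flow is a Diophantine linear flow on a torus (Theorem~\ref{th:stab}). Otherwise the exponent $1/2$ cannot be improved (Theorem~\ref{th:half}). Moreover, if the averaged perturbation has a nondegenerate minimum on a single trim closure, then this minimum, rather than the initial condition, determines where the solutions go (Theorem~\ref{th:sel}).

The second contribution is the main result, Theorem~\ref{th:main}. It assumes no symmetry. \emph{A nondegenerate turnpike manifold responds to all perturbations with an error $O(\eps)$, uniformly in the horizon, if and only if it is a torus on which the flow is smoothly conjugate to a Diophantine linear flow.} The same class is characterized by the property that ignoring a perturbation of the state cost loses only $O(\eps^2)$ per unit time. Steady states, periodic orbits and Diophantine quasi-periodic trims therefore form the complete list of robust turnpikes in this setting.

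Sensitivity estimates uniform in the horizon are known near static turnpikes \cite{GSS}, and qualitative stability of turnpikes is studied in \cite{Zas}. The former rest on hyperbolicity of the optimality system, which fails along group orbits \cite{FMOW}. Reduced optimality conditions for symmetry-breaking costs are derived in \cite{BCGO}. For convex nearly integrable Hamiltonians on $T^*\T^d$, the $\sqrt\eps$ localization of minimizers is classical \cite{BK,BKZ}, and Diophantine perturbation estimates appear in \cite{Gom}. Section~\ref{sec:trim} combines the averaging idea of that theory with dissipativity. The conclusion of Theorem~\ref{th:main} is the one conjectured by Katok for cohomology-free vector fields (see \cite{For}). Our hypothesis is different, and we make no claim about that conjecture.

Section~\ref{sec:set} gives the definitions and two consequences of controllability. Section~\ref{sec:trim} treats perturbations of trim turnpikes. Section~\ref{sec:conv} recovers a symmetry from robustness and proves the main result. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:end} concludes.

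\section{Turnpike manifolds and their perturbations}\label{sec:set}

\subsection{Definitions and notations}

Let $M$ be a smooth Riemannian manifold, and let $K\subset M$ and $U\subset\R^m$ be compact. A \emph{perturbation} of smooth data $(f,f^0)$ is a family $(f_\eps,f^0_\eps)$, of class $C^\infty$ in $(\eps,x,u)$, which equals $(f,f^0)$ at $\eps=0$. Solutions of \eqref{ocp} are global minimizers. An admissible pair is \emph{optimal between its endpoints} if it minimizes the cost when $x(T)$ is fixed as well.

Let $N\subset\operatorname{int}K$ be a compact connected submanifold without boundary, of dimension $d$. Let $\bar u:N\to\operatorname{int}U$ be smooth and such that $X(z)=f(z,\bar u(z))$ is tangent to $N$. We write $\varphi_t$ for the flow of $X$ and $\cN$ for the graph of $\bar u$. The pairs $(\varphi_tz,\bar u(\varphi_tz))$ are called \emph{nominal}. Along an admissible pair we set
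\[
r(t)=\dist(x(t),N),\qquad \rho(t)=\dist((x(t),u(t)),\cN),\qquad E(a,b)=\int_a^b\rho^2\,dt,
\]
and we write $E(I)$ for an interval $I$. We use three assumptions.
\begin{itemize}
\item[(A1)] $f^0=0$ on $\cN$, and $f^0\ge c\dist(\cdot,\cN)^2$ on $K\times U$ for some $c>0$.
\item[(A2)] The linearization of $\dot x=f(x,u)$ along every nominal pair is controllable on $[0,1]$.
\item[(A3)] The set $\{(f(x,u),f^0(x,u)+s):u\in U,\ s\ge0\}$ is convex for all $x\in K$.
\end{itemize}
Assumptions (A1) and (A2) define a nondegenerate turnpike manifold. By (A1), $f^0$ and $df^0$ vanish on $\cN$, so $f^0\le C\rho^2$. Assumption (A3) is used only through Filippov's theorem. It gives a solution from each $x_0\in N$ for the perturbations
\begin{equation}\label{pot}
f_\eps=f,\qquad f^0_\eps=f^0+\eps V(x),\qquad V\in C^\infty(M).
\end{equation}
For a general perturbation we put $V(z)=\partial_\eps f^0_\eps(z,\bar u(z))|_{\eps=0}$, $z\in N$. The Birkhoff integral of a function $V$ on $N$ is $S_tV=\int_0^tV\circ\varphi_s\,ds$.

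Constants $c,C>0$ may change from line to line, and do not depend on $\eps$, $T$ or the trajectory. Let $\pi$ be the projection of a tubular neighborhood onto $N$. Since $X$ is tangent to $N$,
\begin{equation}\label{proj}
|\dot r|\le C(\rho+|\eps|),\qquad\text{and near $N$,}\quad \tfrac{d}{dt}\pi x=X(\pi x)+O(\rho+|\eps|).
\end{equation}

\begin{definition}
$N$ is a \emph{trim manifold} if $(\varphi_t)$ is a dense one-parameter subgroup of a torus $\T$ acting smoothly and effectively on $N$. It is a \emph{Diophantine trim} if some $C^\infty$ diffeomorphism $N\to\T^d=\R^d/\mathbb Z^d$ carries $X$ to a constant vector $\omega$ such that, for some $\gamma,\tau>0$,
\[
|m\cdot\omega|\ge\gamma|m|^{-\tau}\qquad\text{for all }m\in\mathbb Z^d\setminus\{0\}.
\]
\end{definition}

The Diophantine trims of dimension $0$ and $1$ are the steady states and the periodic orbits. The torus is only required to act on $N$. The nominal control becomes constant after the feedback transformation $u=\bar u(\pi x)+v$.

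\begin{definition}\label{def:rob}
$N$ is \emph{robust with exponent $\beta>0$} if for every perturbation there are $C,\mu,\delta>0$ with the following property. If $|\eps|\le\delta$, $T\ge1$ and $r(0)\le\delta$, then every solution of \eqref{ocp} satisfies
\[
\rho(t)\le C\big(r(0)e^{-\mu t}+|\eps|^\beta\big)\qquad\text{for a.e. }t\in[0,T].
\]
For $\beta=1$ we say that $N$ is \emph{Lipschitz robust}.
\end{definition}

\begin{definition}
For a perturbation \eqref{pot} and $x_0\in N$, the \emph{regret} $R(\eps,T,x_0)$ is the cost $\eps S_TV(x_0)$ of the nominal pair minus the optimal value of \eqref{ocp}. We say that $N$ has \emph{quadratic regret} if for every $V$ there are $C,\delta>0$ such that $R(\eps,T,x_0)\le C\eps^2T$ for all $|\eps|\le\delta$, $T\ge1$ and $x_0\in N$.
\end{definition}

\begin{remark}\label{rem:G}
In the setting of \cite{FMOW}, let the group $G$ be compact and connected, and let $N\cong G$ be the orbit over the reduced steady state $\bar y$. Then $\varphi_tg=g\exp(t\bar\xi)$, so $N$ is a trim manifold. It is a Diophantine trim exactly when $G$ is a torus and $\bar\xi$ is Diophantine. The definiteness conditions in \cite{FMOW} give (A1) near $\cN$ for the rotated cost $f^0-f^0(\bar y,\bar u)-\langle\bar p_y,\dot y\rangle$. This rotation does not change the pairs that are optimal between their endpoints. Assumption (A2) is stronger than the reduced Kalman condition, because it includes the group directions.
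\end{remark}

\subsection{Two consequences of controllability}

Fix a perturbation and assume (A1) and (A2).

\begin{lemma}[Steering]\label{lem:steer}
There is $\delta_0>0$ such that the following holds. Let $\ell\in[1,2]$, $z\in N$ and $s=\dist(x_0,z)+\dist(x_1,\varphi_\ell z)+|\eps|\le\delta_0$. Then some admissible pair joins $x_0$ to $x_1$ in time $\ell$ and stays within $Cs$ of the nominal pair starting at $z$.
\end{lemma}

\begin{proof}
By (A2), the endpoint map has an invertible differential on a finite-dimensional space of smooth control variations. Apply the implicit function theorem with parameters $(x_0,x_1,\eps,z,\ell)$, and use the compactness of $N\times[1,2]$.
\end{proof}

\begin{lemma}[Adjoint estimate]\label{lem:adj}
There is $\delta_1>0$ such that the following holds. Let $(x,u)$ be optimal between its endpoints, with $T\ge1$, $|\eps|\le\delta_1$, and $E(I)\le\delta_1$ for every unit interval $I\subset[0,T]$. Then the pair is interior to $K\times U$ almost everywhere and has a normal adjoint vector $p$, with $p(T)=0$ if it solves \eqref{ocp}. The function $w=\rho+|p|$ satisfies
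\begin{equation}\label{obs}
\operatorname*{ess\,sup}_I w^2\le C\big(E(I)+\eps^2\big)
\end{equation}
on every unit interval $I$.
\end{lemma}

\begin{proof}
By \eqref{proj}, $\sup_Ir^2\le C(E(I)+\eps^2)$. Thus the state constraint is inactive, and the maximum principle gives $(p,p^0)\ne0$ with $p^0\in\{0,-1\}$. Trivialize $TM$ near the nominal arc starting at $\pi x(\inf I)$. Let $I'\subset I$ be the set where $u$ is interior. Its complement has measure $O(\delta_1)$, and
\[
\dot p=-p\,\partial_xf_\eps+|p^0|\,O(\rho+|\eps|)\ \text{ on }I,\qquad
p\,\partial_uf_\eps=|p^0|\,O(\rho+|\eps|)\ \text{ on }I'.
\]
As $\delta_1\to0$, the matrices $\partial_xf_\eps$ and $\partial_uf_\eps$ stay bounded and approach those of the nominal arc in $L^2(I)$. By (A2) and compactness, their controllability Gramian, integrated over $I'$ only, is uniformly positive definite. Variation of constants gives $\sup_I|p|\le C|p^0|(E(I)^{1/2}+|\eps|)$. In particular $p^0=-1$.

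Comparing $u$ with $\bar u(\pi x)$ in the maximum condition and using (A1), we get $c\rho^2\le Cr^2+C(|p|+|\eps|)\rho$. Hence $\rho\le C(r+|p|+|\eps|)$. This proves \eqref{obs}, and shows that $u$ is interior.
\end{proof}

\section{Trim turnpikes under perturbation}\label{sec:trim}

On a trim manifold, any displacement along $N$ can be made in time $L$ at cost $O(1/L)$. We use this to bound the cost on long time windows. An approximate Noether theorem then turns the integral bounds into pointwise ones.

\subsection{Estimates on time windows}

The following lemma on real functions will be used on two time scales.

\begin{lemma}\label{lem:win}
Let $C_0,L\ge1$. Let $r:[0,T]\to[0,C_0]$ be continuous, let $\rho\ge r$ be square integrable, and put $E(a,b)=\int_a^b\rho^2$. Assume that
\begin{equation}\label{W1}
E(a,b)\le C_0\big(r(a)^2+r(b)^2+1/L\big)\qquad\text{if }L/8\le b-a\le2L.
\end{equation}
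Assume also either that $T\ge L$, and put $r_T=r(T)$, or that
\begin{equation}\label{W2}
E(a,T)\le C_0\big(r(a)^2+1/L\big)\qquad\text{if }T-a\le2L,
\end{equation}
and put $r_T=0$. Then, with $\kappa=1/C_0$ and $C$ depending only on $C_0$,
\begin{equation}\label{W3}
E(a,b)\le C\big(1/L+r(0)^2e^{-\kappa a}+r_T^2e^{-\kappa(T-b)}\big)\qquad\text{if }b-a\le L.
\end{equation}
\end{lemma}

\begin{proof}
If $T<L$, then $y(a)=E(a,T)$ satisfies $y\le C_0(-y'+1/L)$ and $y(0)\le C_0(r(0)^2+1/L)$. Gronwall's lemma gives \eqref{W3}.

Let $T\ge L$. By \eqref{W1}, every interval of length $L/8$ contains a time at which $r^2\le C/L$. Call such times quiet, and cut $[a,b]$ at $L/4$ and $T-L/4$. The middle piece lies between two quiet times to which \eqref{W1} applies, so it contributes at most $C/L$. For the first piece, choose a quiet $b'\in[L/2,5L/8]$ and apply the Gronwall argument to $E(\cdot,b')$ on $[0,L/4]$. The last piece is treated symmetrically or, under \eqref{W2}, by starting from a quiet time in $[T-L/2,T-3L/8]$.
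\end{proof}

\subsection{Stability of trim manifolds}

\begin{theorem}\label{th:stab}
Assume \textup{(A1)} and \textup{(A2)}, let $N$ be a trim manifold, and fix a perturbation. Put $\beta=1$ if $V=c_0+Xg$ for some $c_0\in\R$ and $g\in C^\infty(N)$, and $\beta=1/2$ otherwise. There are $C,\mu,\delta>0$ such that the following estimates hold almost everywhere for $|\eps|\le\delta$.
\begin{enumerate}
\item[(a)] Every solution of \eqref{ocp} with $T\ge1$ and $r(0)\le\delta$ has a normal adjoint vector $p$ with
\[
\rho(t)+|p(t)|\le C\big(r(0)e^{-\mu t}+|\eps|^\beta\big).
\]
\item[(b)] Every pair that is optimal between its endpoints, with $T\ge1/\delta$ and $r(0),r(T)\le\delta$, has a normal adjoint vector $p$ with
\[
\rho(t)+|p(t)|\le C\big(r(0)e^{-\mu t}+r(T)e^{-\mu(T-t)}+1/T+|\eps|^\beta\big).
\]
\end{enumerate}
If $N$ is a Diophantine trim, then $\beta=1$ for every perturbation.
\end{theorem}

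\begin{proof}
The last statement follows by solving $Xg=V-c_0$ in Fourier series. Put $r_T=0$ in case (a) and $r_T=r(T)$ in case (b). Let $\eta>0$ be small, with $\eta\ge|\eps|^\beta$, and with $\eta\ge1/T$ in case (b). Set $L=1/\eta$. We prove, with constants independent of $\eta$, that
\begin{equation}\label{goal}
w(t)\le C\big(r(0)e^{-\mu t}+r_Te^{-\mu(T-t)}+\eta\big).
\end{equation}
Taking the infimum over $\eta$ then gives the theorem.

\smallskip\noindent\emph{Step 1: comparison.}
If $\beta=1/2$, then $f^0_\eps=f^0+O(\eta^2)$, and we put $c_0=0$. If $\beta=1$, extend $g$ to $M$. Along admissible pairs we then have $f^0_\eps=f^0+\eps c_0+\eps\frac d{dt}g(x)+O(|\eps|\rho+\eps^2)$. In both cases, with $\Gamma=\eta+\eta^2(b-a)$, every admissible pair satisfies
\begin{equation}\label{cost}
cE(a,b)-C\Gamma\le\int_a^b(f^0_\eps-\eps c_0)\,dt\le CE(a,b)+C\Gamma.
\end{equation}

Suppose that $r(a),r(b)\le\delta_0/4$ and $b-a\ge L/8$. Put $n=\lfloor b-a\rfloor$ and $\ell=(b-a)/n$. Choose a chain $z_0=\pi x(a),z_1,\dots,z_n=\varphi_{a-b}\pi x(b)$ in $N$ with steps at most $C/n$. The maps $\varphi_t$ are uniformly Lipschitz. Hence Lemma~\ref{lem:steer} gives a competitor passing through
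\begin{equation}\label{chain}
x(a),\ \varphi_\ell z_1,\ \varphi_{2\ell}z_2,\ \dots,\ \varphi_{(n-1)\ell}z_{n-1},\ x(b),
\end{equation}
for which $\int\rho^2\le C(r(a)^2+r(b)^2+1/n+n\eps^2)$. Optimality and \eqref{cost} give
\begin{equation}\label{C1}
E(a,b)\le C\big(r(a)^2+r(b)^2+\eta+\eta^2(b-a)\big).
\end{equation}
In case (a) we may also use the constant chain and stop at time $T$. This gives, whenever $r(a)\le\delta_0/4$,
\begin{equation}\label{C2}
E(a,T)\le C\big(r(a)^2+\eta+\eta^2(T-a)\big).
\end{equation}

\smallskip\noindent\emph{Step 2: the pair stays near $\cN$.}
Fix a small $\delta'\le\delta_0/4$, and take $\delta$ and $\eta$ much smaller than $\delta'$. Suppose that $r>\delta'$ on a maximal interval of length at least $L$. Dividing \eqref{C1} or \eqref{C2} by this length gives $\delta'^2\le C(\delta'^2\eta+\eta^2)$, which is false.

Every unit interval $I$ is therefore contained in an interval of length at most $3L$ to which \eqref{C1} or \eqref{C2} applies with $r\le\delta'$ at the relevant endpoints. So $E(I)\le C(\delta'^2+\eta)$. Lemma~\ref{lem:adj} applies, and $w$ is uniformly as small as we wish. In particular $r\le\delta_0/4$ everywhere. Lemma~\ref{lem:win} now gives \eqref{W3}.

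\smallskip\noindent\emph{Step 3: the tangential part of the adjoint.}
Write $u=\bar u(\pi x)+v$ and regard $v$ as the control. Since $u$ is interior, the extremal equations keep their form. For a vector field $Y$ on $N$, let $Y_t=(\varphi_t)_*Y$. This family is bounded in $C^\infty$ because $\T$ is compact, and $\partial_tY_t+[X,Y_t]=0$. Extend $Y_t$ to the tubular neighborhood by horizontal lift for the normal connection. The momentum $J(t)=\langle p(t),Y_t(x(t))\rangle$ satisfies
\[
\dot J=\big\langle p,\partial_tY_t+[f_\eps(\cdot,v),Y_t]\big\rangle+Y_tf^0_\eps .
\]
The vector paired with $p$ vanishes when $x\in N$, $v=0$ and $\eps=0$. Also $Y_tf^0=O(\rho^2)$, since $f^0$ vanishes to second order on $\cN$ and $Y_t$ is tangent to $N$. Therefore
\begin{equation}\label{noether}
\dot J=\eps\,(Y_tV)(\pi x)+O(w^2+\eps^2).
\end{equation}
If $\beta=1/2$, the first term is $O(\eta^2)$. If $\beta=1$, then $Y_tV=(\partial_t+X)(Y_tg)$, and by \eqref{proj} the first term is $\eps\frac d{dt}[(Y_tg)(\pi x)]+O(w^2+\eps^2)$. In both cases
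\begin{equation}\label{osc}
|J(t)-J(t')|\le C\Big(\eta+\Big|\int_t^{t'}w^2\Big|\Big)\qquad\text{for }|t-t'|\le L.
\end{equation}

If $T<L$, we are in case (a) and take $t'=T$, where $p=0$. If $T\ge L$, choose an interval of length $L/4$ in $[L/4,T-L/4]$ whose points are within $L/2$ of $t$. By \eqref{W3} it has $E\le C\eta$, so it contains a unit interval with $E\le C\eta^2$. We take $t'$ there, so that $|p(t')|\le C\eta$ by \eqref{obs}.

Apply this to finitely many fields $Y$ spanning $TN$, and let $q(t)$ be the largest of the numbers $|J(t)|$. From \eqref{osc}, \eqref{obs} and \eqref{W3} we obtain
\begin{equation}\label{q}
q(t)\le C\big(\eta+r(0)^2e^{-\kappa t}+r_T^2e^{-\kappa(T-t)}\big).
\end{equation}

\smallskip\noindent\emph{Step 4: the normal directions.}
Use tubular coordinates $x=(z,y)$, with $y$ linear on the normal fibers, and write $p=(p_z,p_y)$ and $f=(f^z,f^y)$. The fields $Y_t$ span $TN$ uniformly in $t$, so $|p_z|\le C(q+|p|r)$. The function $Q=p_y\cdot y$ does not depend on the chart. With $\mathcal D=y\cdot\partial_y+v\cdot\partial_v$, the adjoint equation and the stationarity condition give
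\[
\dot Q=\mathcal Df^0_\eps+p_y\cdot(f^y_\eps-\mathcal Df^y_\eps)-p_z\cdot\mathcal Df^z_\eps .
\]
Here $\mathcal Df^0=2f^0+O(\rho^3)$ and $\mathcal Df^z=O(\rho)$. Since $f^y$ vanishes on $\cN$, we also have $f^y-\mathcal Df^y=O(\rho^2)$. Hence
\begin{equation}\label{virial}
\dot Q\ge c\rho^2-C\big((q+|\eps|)w+w^3\big),\qquad |Q|\le C|p|\,r.
\end{equation}

Fix $t$ and let $\chi(s)=e^{-2\mu|s-t|}$, with $\mu\le\kappa/2$. Put $\mathcal E=\int_0^T\chi(\rho^2+\eps^2)$. By \eqref{obs}, both $\operatorname{ess\,sup}\chi w^2$ and $\int\chi w^2$ are at most $C\mathcal E$, with $C$ independent of $\mu$. Multiply \eqref{virial} by $\chi$ and integrate by parts, recalling that $Q(T)=0$ in case (a). We get
\[
c\,\mathcal E\le C(\mu+\|w\|_\infty)\,\mathcal E
+C\mathcal E^{1/2}\Big(\chi(0)r(0)^2+\chi(T)r_T^2+\int_0^T\chi\,(q^2+\eps^2)\Big)^{1/2}.
\]
For small $\mu$ and $\delta'$, the first term on the right is absorbed. Inserting \eqref{q} bounds $\mathcal E^{1/2}$ by the right-hand side of \eqref{goal}. Since $\operatorname{ess\,sup}\chi w^2\le C\mathcal E$ for every $t$, this proves \eqref{goal}.
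\end{proof}

The term $1/T$ in (b) is already present for $\eps=0$; see \cite{Tre}.

\subsection{Selection of a trim}

In \cite{FMOW} the limiting trim depends on the initial condition. An arbitrarily small perturbation can change this. Let $\bar V$ be the average of $V$ over the action of $\T$. The orbits of $\T$ are the closures of the trims.

\begin{theorem}\label{th:sel}
Assume \textup{(A1)} and \textup{(A2)}, let $N$ be a trim manifold, and fix a perturbation. Suppose that $\bar V$ attains its minimum on a $\T$-orbit $\mathcal O$, and that $\bar V-\min\bar V\ge c\dist(\cdot,\mathcal O)^2$ on $N$. Then there are $C,\nu,\delta>0$ and a function $\alpha(\eps)\to0$ as $\eps\downarrow0$ such that every solution of \eqref{ocp} with $0<\eps\le\delta$, $T\ge1$ and $r(0)\le\delta$ satisfies
\[
\dist(x(t),\mathcal O)\le Ce^{-\nu\sqrt\eps\,t}+\alpha(\eps),\qquad t\in[0,T].
\]
\end{theorem}

\begin{proof}
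Subtract a constant so that $\min\bar V=0$. Put $\eta=\sqrt\eps$ and $t_0=|\log\eta|/\mu$. Since $\eta t_0\to0$, the estimate is trivial for $t\le t_0+1/\eta$. We may thus assume $T\ge t_0+1/\eta$ and work on $[t_0,T]$, where $\rho\le C\eta$ by Theorem~\ref{th:stab}. Let $\zeta(t)$ be the distance from $\pi x(t)$ to $\mathcal O$ in a $\T$-invariant metric on $N$. Then $|\dot\zeta|\le C\eta$ by \eqref{proj}, and $c\zeta^2\le\bar V(\pi x)\le C\zeta^2$.

Fix $L\ge32$. The averages $S_\ell V/\ell$ converge uniformly to $\bar V$. For large $\ell$, the function $g=-\ell^{-1}\int_0^\ell S_tV\,dt$ therefore satisfies $|V-\bar V-Xg|\le L^{-2}$. Take $\eps$ small in terms of $L$. Then any admissible pair with $\rho\le C\eta$ on an interval of length at most $2L/\eta$ has cost
\[
\int f^0_\eps=\int\big(f^0+\eps\bar V(\pi x)\big)+O(\eta/L).
\]
Here and below the constants are independent of $L$.

Let $L/8\le\eta(b-a)\le2L$. We use the competitor \eqref{chain} with the following chain. It goes to a nearest point of $\mathcal O$ in $\lceil1/\eta\rceil$ equal steps, moves inside $\mathcal O$ by steps of size $O(\eta/L)$, and goes from $\mathcal O$ to $z_n$ along a shortest path in $\lceil1/\eta\rceil$ equal steps. Up to errors $o(\eta)$, the three parts contribute at most $C\eta\zeta(a)^2$, $C\eta/L$ and $C\eta\zeta(b)^2$ to $\int(f^0+\eps\bar V)$. By optimality,
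\[
\eta\int_a^b\zeta^2\,dt\le C\big(\zeta(a)^2+\zeta(b)^2+1/L\big).
\]
A chain that stops on reaching $\mathcal O$ gives the same bound without $\zeta(b)$ when $b=T$ and $\eta(T-a)\le2L$.

In the slow time $s=\eta(t-t_0)$, these are \eqref{W1} and \eqref{W2} for $r=\rho=\zeta$. Since $\zeta$ is bounded and Lipschitz in $s$, we have $\zeta(s)^3\le C\int_I\zeta^2\,ds$ for any unit interval $I\ni s$. Lemma~\ref{lem:win} gives $\zeta\le C(L^{-1/3}+e^{-\kappa s/3})$. It remains to let $L\to\infty$ slowly as $\eps\to0$.
\end{proof}

The time scale is optimal. Indeed, $|\dot\zeta|\le C\sqrt\eps$ on all of $[0,T]$ when $x_0\in N$.

\section{Robust turnpikes and Diophantine trims}\label{sec:conv}

The flow on $N$ is now arbitrary. We first translate quadratic regret into a property of this flow, and then construct a torus action from that property.

\subsection{From regret to Birkhoff integrals}

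\begin{lemma}\label{lem:B}
Assume \textup{(A1)} and \textup{(A2)}. If $N$ has quadratic regret, then for every $V\in C^\infty(N)$ there is $C_V$ such that
\begin{equation}\label{B}
\sum_{j=0}^{n-1}\big|d(S_jV)(\varphi_{-j}x)\big|^2\le C_V\,n\qquad\text{for all }x\in N,\ n\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Extend $V$ to $M$ and fix $n$ and $z=\varphi_{-n}x$. Choose $a_j\in T_{\varphi_jz}N$ for $1\le j\le n$, and extend them to vector fields on $N$. Put $z_0=z$, and let $z_j$ be the image of $\varphi_1z_{j-1}$ under the time-$\eps$ flow of $a_j$. Join these points in unit times by Lemma~\ref{lem:steer}, applied to the unperturbed dynamics. For the perturbation \eqref{pot}, the $j$-th arc costs at most
\[
\eps S_1V(z_{j-1})+C\eps^2(|a_j|^2+|a_j|)+o(\eps^2)
\]
as $\eps\to0$ with $n$ fixed. By the chain rule,
\[
\sum_{j=1}^nS_1V(z_{j-1})=S_nV(z)+\eps\sum_{j=1}^n\langle b_j,a_j\rangle+o(\eps),\qquad b_j=\nabla(S_{n-j}V)(\varphi_jz).
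\]
Divide the regret bound by $\eps^2$ and let $\eps\to0$. This gives
\[
-\sum_j\langle b_j,a_j\rangle-C\sum_j(|a_j|^2+|a_j|)\le Cn.
\]
Take $a_j=-\lambda b_j$ with a small fixed $\lambda>0$. Young's inequality yields $\sum|b_j|^2\le C_Vn$, which is \eqref{B}.
\end{proof}

\subsection{Recovery of the symmetry}

\begin{proposition}\label{pr:lip}
Let $d\ge1$ and suppose that \eqref{B} holds for every $V\in C^\infty(N)$. Then there are a bi-Lipschitz homeomorphism $h:N\to\T^d$ and a Diophantine vector $\omega$ such that $h\circ\varphi_t=h+t\omega$.
\end{proposition}

\begin{proof}
Normalize the volume of $N$ to $1$. The first three steps upgrade the averaged bound \eqref{B} to a uniform one.

\smallskip\noindent\emph{Step 1: an integrable bound.}
For $x\in N$ and $\alpha\in T^*_xN$, define
\[
G_n(\alpha)=\frac1n\sum_{j=0}^{n-1}|\alpha\circ D\varphi_j(\varphi_{-j}x)|^2,\qquad
\sigma_n(x)=\frac1n\sum_{j=0}^{n-1}\Jac\varphi_{-j}(x).
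\]
If $V=Xg$, then $S_jV=g\circ\varphi_j-g$. Applying \eqref{B} with $g$ running over the coordinates of an embedding of $N$, we get $G_n(\alpha)\le C|\alpha|^2$. The $j$-th quadratic form in the sum has determinant $(\Jac\varphi_{-j}(x))^{-2}$. Concavity of $\log\det$ and the arithmetic--geometric mean inequality give $\det G_n\ge\sigma_n^{-2}$. Since the eigenvalues of $G_n$ are bounded above,
\begin{equation}\label{low}
\sigma_n\ge c,\qquad G_n(\alpha)\ge c\,\sigma_n(x)^{-2}|\alpha|^2.
\end{equation}

Now let $V$ be arbitrary and $\alpha=d(S_kV)(x)$, with $k\in\mathbb N$. Then
\[
\alpha\circ D\varphi_j(\varphi_{-j}x)=d(S_{j+k}V)(\varphi_{-j}x)-d(S_jV)(\varphi_{-j}x).
\]
By \eqref{B} at $\varphi_kx$ and at $x$, we have $G_n(\alpha)\le6C_V$ for $n\ge k$. Let $\sigma=\liminf\sigma_n$. Since $\int\sigma_n=1$, Fatou's lemma gives $\sigma\in L^1$. By \eqref{low},
\begin{equation}\label{L1}
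|d(S_kV)|\le C'_V\,\sigma\qquad\text{for all }k\in\mathbb N.
\end{equation}

\smallskip\noindent\emph{Step 2: every forward orbit is dense.}
Let $V\ge0$ be smooth and not identically zero. Then $\int S_nV=n\int\sigma_nS_1V\ge cn\int S_1V$. By \eqref{B}, the oscillation of $S_nV$ is $O(\sqrt n)$. So $S_nV>0$ everywhere for large $n$, and every forward orbit meets the support of $V$.

\smallskip\noindent\emph{Step 3: the Jacobians are bounded.}
Put $F_t=\log\Jac\varphi_t=S_t(\operatorname{div}X)$. For fixed $k$ we have $\Jac\varphi_k(x)\,\sigma_n(\varphi_kx)\le\sigma_n(x)+O(1/n)$. Hence $e^{F_k}\le C_1\sigma$ by \eqref{low}, with $C_1$ independent of $k$. The pointwise Poincar\'e inequality and \eqref{L1} give
\[
\Big|F_k(x)-\int F_k\Big|\le P(x):=C\int_N\dist(x,y)^{1-d}\sigma(y)\,dy.
\]
The function $P$ is integrable. Choose $A$ so large that $B=\{P\le A\}$ satisfies $\int_{N\setminus B}C_1\sigma\le1/2$. Since $\int_Ne^{F_k}=1$, we have $1/2\le\int_Be^{F_k}\le1$. The oscillation of $F_k$ on $B$ is at most $2A$. So $F_k$ is bounded on $B$, uniformly in $k$.

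Fix $x\in B$. Then $F_t(x)$ is bounded for $t\ge0$, and so is $F_t(\varphi_sx)=F_{t+s}(x)-F_s(x)$ for $s,t\ge0$. As in the Gottschalk--Hedlund argument \cite{GH}, Step 2 implies that $F_t$ is uniformly bounded on $N$. Thus $\sigma$ is bounded, and \eqref{L1} becomes
\begin{equation}\label{unif}
\sup_{t\ge0}\|d(S_tV)\|_\infty<\infty\qquad\text{for every }V\in C^\infty(N).
\end{equation}
Taking $V=Xg$ shows that $D\varphi_t$ is bounded for $t\ge0$. The lower bound on the Jacobians extends this to all $t\in\R$.

\smallskip\noindent\emph{Step 4: the torus.}
By the Arzel\`a--Ascoli theorem, the closure of $\{\varphi_t\}$ is a compact connected abelian group of uniformly bi-Lipschitz maps. It acts transitively by Step 2, hence freely because it is abelian. It is therefore homeomorphic to $N$. A compact locally Euclidean group is a Lie group by von Neumann's theorem, so this group is a torus. We obtain a homeomorphism $h:N\to\T^d$ with $h\circ\varphi_t=h+t\omega$. The components of $\omega$ are rationally independent.

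Choose a smooth $\theta:N\to\T^d$ uniformly close to $h$, and write $\theta=h+b$ with $b:N\to\R^d$ continuous. Then $S_t(X\theta)=t\omega+b\circ\varphi_t-b$. By \eqref{unif}, the maps $b\circ\varphi_t-b$, $t\ge0$, are uniformly Lipschitz. Their time averages converge to a constant minus $b$. Hence $b$ and $h$ are Lipschitz.

By the area formula, $h$ has an invertible differential at some point $x_*$. By injectivity and compactness, $\dist(hx,hx_*)\ge c\dist(x,x_*)$ for all $x$. The group action transfers this inequality to all pairs of points. So $h$ is bi-Lipschitz.

\smallskip\noindent\emph{Step 5: the Diophantine condition.}
By \eqref{unif} and the uniform boundedness principle, there is $\ell$ such that $\operatorname{osc}S_tV\le C\|V\|_{C^\ell}$ for all $t\ge0$ and all smooth $V$. For $m\ne0$, let $\hat V(m)$ be the Fourier coefficient of $V\circ h^{-1}$. A direct computation gives
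\begin{equation}\label{four}
|\widehat{S_tV}(m)|=\frac{|\hat V(m)|}{\pi|m\cdot\omega|}\qquad\text{for }t=\frac1{2|m\cdot\omega|}.
\end{equation}
Mollify $e^{2\pi i\,m\cdot h}$ at scale $c/|m|$. This gives a smooth complex-valued $V$ with $|\hat V(m)|\ge1/2$ and $\|V\|_{C^\ell}\le C|m|^\ell$. Then \eqref{four} yields $|m\cdot\omega|\ge c|m|^{-\ell}$.
\end{proof}

\subsection{Smoothness of the symmetry}

We need one auxiliary regularity statement. For circle maps it is part of Herman's theory \cite{Her}; see \cite{FK} for the context in higher dimension. We include a complete proof. It uses the circumcenter construction of Coronel, Navas and Ponce \cite{CNP}, and successive smoothed changes of variables in the manner of Moser \cite{Mos}.

\begin{proposition}\label{pr:smooth}
The conjugacy $h$ of Proposition~\ref{pr:lip} is a $C^\infty$ diffeomorphism.
\end{proposition}

\begin{proof}
Embed $N$ in a Euclidean space, with nearest-point projection $\Pi$, and put $k=h^{-1}$. As $k$ is bi-Lipschitz, it suffices to show that $k$ is smooth. Below, $\|\cdot\|$ is the supremum norm.

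\smallskip\noindent\emph{Step 1: $k$ is almost affine at small scales.}
The flow acts on the bundle of inner products on $TN$. It maps the fibers, which are symmetric spaces of nonpositive curvature, isometrically onto each other. Since $D\varphi_t$ is bounded, there is a compact invariant set with nonempty fibers $\mathcal K_x$.

By minimality and Hausdorff limits, each $\mathcal K_x$ embeds isometrically into each $\mathcal K_y$. A compact metric space is not isometric to a proper subset of itself. Hence all fibers are isometric, and every Hausdorff limit of $\mathcal K_{x_i}$, $x_i\to x$, equals $\mathcal K_x$. The circumcenters of the fibers thus define a continuous invariant Riemannian metric $g_*$ on $N$.

The measurable metric $k^*g_*$ is invariant under an ergodic linear flow, so it is constant almost everywhere. For this flat metric and $g_*$, both $k$ and $h$ are $1$-Lipschitz. Any limit of rescalings $y\mapsto\lambda_i(k(\theta_i+y/\lambda_i)-k(\theta_i))$, $\lambda_i\to\infty$, is therefore an isometry between Euclidean spaces fixing $0$, hence linear. By compactness, there are uniformly bounded linear maps $B_{\theta,\lambda}$ such that
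\begin{equation}\label{flat}
\sup_\theta\sup_{|y|\le1/\lambda}|k(\theta+y)-k(\theta)-B_{\theta,\lambda}y|=o(1/\lambda)\qquad(\lambda\to\infty).
\end{equation}

\smallskip\noindent\emph{Step 2: successive approximations.}
Fix an integer $s\ge3$. Let $\cM_\lambda$ be convolution at scale $1/\lambda$ with a smooth kernel that is supported in the unit ball and reproduces polynomials of degree at most $s$. We will choose, in this order, $A$ large, $\Lambda$ large, $\delta$ small and $\lambda_0$ large. Until the end of \eqref{contr}, the constants $C$ are independent of these four numbers.

Call a smooth diffeomorphism $\Psi:\T^d\to N$ \emph{$\lambda$-adapted} if
\[
\|D^2\Psi\|\le A\delta\lambda,\qquad\|D^3\Psi\|\le A\delta\lambda^2,\qquad
\Psi^{-1}\circ k=\mathrm{id}+a\ \text{ with }\ \|a\|\le\frac{\delta}{\Lambda\lambda}.
\]
Compare the increments of $k=\Psi\circ(\mathrm{id}+a)$ over distance $1/\lambda$ with the Taylor expansion of $\Psi$. For small $\delta$, this bounds $D\Psi$ and its inverse in terms of the bi-Lipschitz constant of $k$ alone.

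By \eqref{flat}, the map $\Psi_0=\Pi\circ\cM_{\lambda_0}k$ satisfies $\|\Psi_0-k\|=o(1/\lambda_0)$ and $\|D^i\Psi_0\|=o(\lambda_0^{i-1})$ for $i=2,3$. The same comparison shows that $D\Psi_0$ is uniformly invertible. Being a covering homotopic to $k$, the map $\Psi_0$ is a diffeomorphism. It is $\lambda_0$-adapted for large $\lambda_0$.

Let $\Psi$ be $\lambda$-adapted, with $\lambda\ge\lambda_0$. Put
\[
\lambda'=\Lambda\lambda,\qquad\cM=\cM_{\lambda'},\qquad b=\cM a,\qquad\psi=\mathrm{id}+b,\qquad\Psi'=\Psi\circ\psi.
\]
We claim that $\Psi'$ is $\lambda'$-adapted. First,
\begin{equation}\label{bb}
\|D^ib\|\le C\delta\lambda'^{\,i-1},\qquad0\le i\le s+1.
\end{equation}
So $\psi$ is a diffeomorphism, and $\|D^i\Psi'\|\le C(1+A/\Lambda)\delta\lambda'^{\,i-1}$ for $i=2,3$. These are the required derivative bounds if $A$ and $\Lambda$ are large.

Next, $F=\Psi^{-1}\circ\Pi$ satisfies $\|DF\|\le C$ and $\|D^3F\|\le CA\delta\lambda^2$. By \eqref{flat}, on $|y|\le1/\lambda'$ the map $y\mapsto F(k(\theta+y))$ differs from a quadratic polynomial by at most $(o(1)+CA\delta\Lambda^{-2})/\lambda'$. Hence $a'=\Psi'^{-1}\circ k-\mathrm{id}$ satisfies
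\[
\|a'\|\le2\|a-\cM a\|\le\frac{o(1)+CA\delta\Lambda^{-2}}{\lambda'}\le\frac{\delta}{\Lambda\lambda'}
\]
for large $\Lambda$ and $\lambda_0$. This proves the claim. We obtain $\lambda_j$-adapted maps $\Psi_j=\Psi_{j-1}\circ(\mathrm{id}+b_j)$, with $\lambda_j=\Lambda^j\lambda_0$. They converge uniformly to $k$.

\smallskip\noindent\emph{Step 3: the error contracts.}
Write $\Psi^*X=\omega+Z$ and $\Psi'^*X=\omega+Z'$. The conjugacy equation reads $\partial_\omega a=Z\circ(\mathrm{id}+a)$, where $\partial_\omega=\omega\cdot\nabla$. Thus
\begin{equation}\label{hom}
\partial_\omega b=\cM\big(Z\circ(\mathrm{id}+a)\big).
\end{equation}
Since $(I+Db)Z'=Z\circ\psi-\partial_\omega b$, we get
\[
(I+Db)Z'=(Z-\cM Z)\circ\psi+\big((\cM Z)\circ\psi-\cM Z\big)+\cM\big(Z-Z\circ(\mathrm{id}+a)\big).
\]
Let $|Z|_\lambda=\sum_{i=0}^s\lambda^{-i}\|D^iZ\|$. By \eqref{bb}, composition with $\psi$ and multiplication by $(I+Db)^{-1}$ are bounded in the norm $|\cdot|_{\lambda'}$. In this norm, the three terms on the right are at most $C\lambda'^{-s}\|D^sZ\|$, $C\delta\|Z\|$ and $C\|DZ\|\,\|a\|$, respectively. Therefore
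\begin{equation}\label{contr}
|Z'|_{\lambda'}\le C(\Lambda^{-s}+\delta)\,|Z|_\lambda\le\Lambda^{1-s}|Z|_\lambda
\end{equation}
for large $\Lambda$ and small $\delta$. So $\|Z_j\|=O(\lambda_j^{1-s})$.

Fix an integer $\tau'>\tau+d$. Given $\ell\ge1$, take $s=\ell+\tau'+2$. The Diophantine condition and \eqref{hom} give
\[
\|Db_j\|_{C^{\ell-1}}\le C\|\partial_\omega b_j\|_{C^{\ell+\tau'}}\le C\lambda_j^{\ell+\tau'}\|Z_{j-1}\|=O(\lambda_j^{-1}).
\]
This is summable, so the compositions $\Psi_j$ are bounded in $C^\ell$. Hence $k\in C^{\ell-1}$ for every $\ell$.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{th:main}
Under \textup{(A1)--(A3)}, the following are equivalent:
\begin{enumerate}
\item[(i)] $N$ is Lipschitz robust;
\item[(ii)] $N$ has quadratic regret;
\item[(iii)] $N$ is a Diophantine trim.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:stab}(a) gives (iii)$\Rightarrow$(i). Lemma~\ref{lem:B} and Propositions~\ref{pr:lip} and~\ref{pr:smooth} give (ii)$\Rightarrow$(iii), the case $d=0$ being trivial.

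Assume (i), and fix $V$, $T\ge1$ and $x_0\in N$. The regret $R(\eps)$ is a supremum of affine functions of $\eps$, so it is convex. If $(x_\eps,u_\eps)$ is a solution, then $S_TV(x_0)-\int_0^TV(x_\eps)\,dt$ is a subgradient of $R$ at $\eps$. For almost every small $\eps>0$ it follows that
\[
\Big(\frac{R(\eps)}\eps\Big)'=\frac1{\eps^2}\int_0^Tf^0(x_\eps,u_\eps)\,dt\le CT.
\]
By (i) and Gronwall's lemma, $x_\eps$ tends to the nominal trajectory as $\eps\to0$ with $T$ fixed. Hence $0\le R(\eps)/\eps\le S_TV(x_0)-\int_0^TV(x_\eps)\,dt\to0$. Integrating gives $R(\eps)\le C\eps^2T$. For negative $\eps$, replace $V$ by $-V$.
\end{proof}

For trim manifolds there is no intermediate behavior.

\begin{theorem}\label{th:half}
Assume \textup{(A1)--(A3)}, and let $N$ be a trim manifold that is not a Diophantine trim. Then $N$ is robust with exponent $1/2$ and with no larger exponent.
\end{theorem}

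\begin{proof}
The first statement is Theorem~\ref{th:stab}(a). Suppose that $N$ is robust with an exponent $\beta\in(1/2,1)$. Take a perturbation \eqref{pot}, a small $\eps>0$, and a solution with $x_0\in N$. By \eqref{obs}, $w\le C\eps^\beta$. By \eqref{proj}, $\dist(\pi x(t),\varphi_tx_0)\le C\eps^\beta t$. Note that $\int_0^T(Y_tV)(\varphi_tx_0)\,dt=Y(S_TV)(x_0)$. Integrating \eqref{noether} therefore gives
\[
|d(S_TV)(x_0)|\le C\big(\eps^{\beta-1}+\eps^{2\beta-1}T+\eps^\beta T^2\big).
\]
Put $a=2\beta-1>0$ and choose $\eps=T^{-2}$. We obtain $\operatorname{osc}S_TV\le C_VT^{1-a}$ for large $T$, and hence for all $T>0$.

If $V$ is $\T$-invariant, then $S_TV=TV$, so $V$ is constant. Smooth invariant functions separate orbits. Thus $\T$ acts transitively, and $X$ is a constant field $\omega$ on $N\cong\T^d$ with rationally independent components. By \eqref{four}, every smooth $V$ satisfies $|\hat V(m)|\le C_V|m\cdot\omega|^a$ for $m\ne0$.

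Since $\omega$ is not Diophantine, there are $m_j$ with $2\le|m_1|<|m_2|<\cdots$ and $|m_j\cdot\omega|\le|m_j|^{-j}$. The function $V(\theta)=\sum_j|m_j\cdot\omega|^{a/2}\cos(2\pi m_j\cdot\theta)$ is smooth and violates this bound.
\end{proof}

\section{Examples}\label{sec:ex}

The first two examples are taken from \cite{FMOW}, here with free final state. In both, $K$ is a compact neighborhood of $N$ and $U$ is a closed ball centered at $0$. They are fully actuated mechanical systems with quadratic tracking costs, so (A1)--(A3) hold.

\subsection{Kepler problem}

In polar coordinates the system is
\[
\dot s=v_s,\quad\dot\theta=v_\theta,\quad
\dot v_s=sv_\theta^2-\frac k{s^2}+\frac{u_s}{m_2},\quad
\dot v_\theta=-\frac2sv_\theta v_s+\frac{u_\theta}{m_2s^2},
\]
with $k,m_2>0$. The cost is $\frac12(|y-\bar y|^2+|u|^2)$, where $y=(s,v_s,v_\theta)$ and $\bar y=(\bar s,0,\sqrt{k/\bar s^3})$. Here $N=\{\bar y\}\times S^1$ is a periodic orbit, so it is Lipschitz robust. For any smooth perturbation, such as a gravitational field depending on $\theta$, the solutions starting near $N$ satisfy
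\[
|y(t)-\bar y|+|u(t)|\le C\big(|y(0)-\bar y|\,e^{-\mu t}+|\eps|\big)
\]
for small $\eps$ and all $T\ge1$.

\subsection{Rigid body problem}

Let $\dot g=g\hat\Omega$ and $I\dot\Omega=I\Omega\times\Omega+u$, with $g\in SO(3)$ and $I$ diagonal. The cost is $\frac12(|\Omega-e_1|^2+|u|^2)$. Then $N=SO(3)\times\{e_1\}$, and the trims are uniform rotations about the spatial axis $ge_1$. By Theorem~\ref{th:half} and Remark~\ref{rem:G}, the best exponent is $1/2$.

Add to the cost the term $\eps(1-\langle ge_1,e_3\rangle)$, with $\eps>0$. It is constant along trims and has a nondegenerate minimum on the single trim $\{ge_1=e_3\}$. For solutions starting near $N$, Theorem~\ref{th:sel} gives
\[
|g(t)e_1-e_3|\le Ce^{-\nu\sqrt\eps\,t}+\alpha(\eps).
\]
For $\eps=0$, a solution starting on $N$ keeps its axis forever. For small $\eps>0$, the axis turns toward $e_3$ in a time of order $\eps^{-1/2}$. If the initial axis differs from $e_3$ and $T\sqrt\eps$ is large, this forces $\sup_t|\Omega-e_1|\ge c\sqrt\eps$. In contrast, a perturbation of the dynamics alone has $V=0$, and Theorem~\ref{th:stab} gives an error $O(\eps)$.

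\subsection{Arbitrary flows}\label{sec:any}

Let $X$ be any smooth vector field on a compact connected manifold $N$, and let $Y_1,\dots,Y_m$ span $TN$. Following the construction of Ma\~n\'e's Lagrangians, take $M=K=N$, the closed unit ball as $U$, and
\[
f(x,u)=X(x)+\sum_iu_iY_i(x),\qquad f^0(x,u)=|u|^2.
\]
Assumptions (A1)--(A3) hold with $\bar u=0$. They therefore place no restriction on the manifold or on the flow. The torus in Theorem~\ref{th:main} is produced by robustness alone.

\section{Conclusion}\label{sec:end}

For compact nondegenerate turnpike manifolds with free final state, Lipschitz robustness forces the turnpike to be a Diophantine trim, and every Diophantine trim is Lipschitz robust. All other trim manifolds of compact groups obey a square-root law, and a small symmetry-breaking cost can decide which trim is followed.

Three questions are not settled here. The first is the case of noncompact groups. The second is the case where the linearization is not controllable along the group, as for the rigid body with rotors of \cite{FMOW}. The third is whether the classification persists when Definition~\ref{def:rob} is weakened by allowing a final boundary layer of fixed amplitude.

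\end{document}
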